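# Linear Convergence of Variational Monte Carlo: Is Zero Variance Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that variational Monte Carlo (VMC), the standard method for training neural wave functions, converges at a linear rate with a fixed stepsize and two samples per step. The result holds in any nondegenerate energy well whose bottom is the ground state, provided that nodal sets have measure zero. It needs neither clipping nor moment assumptions, and it covers fermionic wave functions whose gradient estimator has infinite variance. If the ansatz misses the ground state, the linear phase lasts down to an error level set by the ansatz. For stochastic reconfiguration with one shared batch, including MinSR, we determine the worst-case critical batch size up to a constant at fixed damping. Above it, convergence is linear. Below it, there is a two-qubit system whose exact ground state repels the iterates for every sufficiently small stepsize.

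## 1 INTRODUCTION

Neural wave functions trained by variational Monte Carlo (VMC) are among the most accurate models of quantum ground states (Carleo and Troyer, 2017; Pfau et al., 2020). With stochastic reconfiguration (SR; Sorella, 1998), they can reach errors many orders of magnitude below the usual Monte Carlo scale (Chen and Heyl, 2024). The general convergence guarantees for VMC do not explain this accuracy, since their rates are sublinear (Li et al., 2023; Abrahamsen et al., 2024; Grohs and Nobile, 2026). Linear rates for subsampled SR are known for model problems with a linear model and a quadratic loss (Goldshlager et al., 2025).

The customary explanation is the *zero-variance principle*. At an exact eigenstate the local energy is constant, so every sampled gradient is zero (Umrigar and Filippi, 2005; Becca and Sorella, 2017). In optimization this property is called interpolation. Together with a variance bound, it makes stochastic gradient descent (SGD) converge linearly (Schmidt and Le Roux, 2013; Vaswani et al., 2019).

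Two obstacles stand between this explanation and a theorem. First, fermionic wave functions have nodes, and the estimator divides by the wave function. Its variance can be infinite arbitrarily close to the ground state (Pathak and Wagner, 2020; Grohs and Nobile, 2026; Example 1 below). Second, SR estimates its gradient and its preconditioner from the same batch, so its direction is biased. To our knowledge, it has remained open whether VMC with a fixed batch size attains energy error $\epsilon$ from $\mathcal O(\log(1/\epsilon))$ samples in the presence of either obstacle.

In this work, we answer the question inside an energy well, that is, under the usual conditions for exact gradient descent to converge linearly. Infinite variance does not prevent linear convergence. Sharing the batch can.

**Contributions.** Appendix A lists the results, and Appendix B compares them with earlier work.

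- **VMC converges linearly with two samples per step.** This holds for any nodal geometry of measure zero (Theorems 1 and 3, Corollary 2).
- **The ansatz and the sampler may be inexact.** Corollary 1 covers an ansatz that misses the ground state. Proposition 3 allows a sampling error that does not shrink with $\epsilon$.
- **Same-batch SR has a critical batch size.** It scales as the square root of a condition number. Theorem 2 gives the upper bound, and Theorem 4 matches it.
- **The condition on the nodes cannot be dropped.** With zeros of positive measure, SR can need $\Omega(1/\epsilon)$ samples (Proposition 4).

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\nu)$ norm, and $\langle\cdot,\cdot\rangle$ for either inner product. Gradients are taken in the parameter $\theta$, and $\preceq$ is the Loewner order.

### 2.1 Variational Monte Carlo

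Let $(\mathcal X,\nu)$ be a $\sigma$-finite measure space. The Hamiltonian $H$ is a self-adjoint operator on a closed subspace of real $L^2(\nu)$, for instance the antisymmetric functions. Its spectrum has a finite infimum $\mathcal E_0$.

An *ansatz* is a map $\theta\in\mathbb R^p\mapsto\psi_\theta$ into the domain of $H$, with $\|\psi_\theta\|=1$, that is $C^2$ in the graph norm. We fix jointly measurable versions of $\psi_\theta$, $\nabla\psi_\theta$ and $H\psi_\theta$. The energy, residual, energy variance and metric are

$$\mathcal E(\theta)=\langle\psi_\theta,H\psi_\theta\rangle,\quad r_\theta=(H-\mathcal E(\theta))\psi_\theta,\quad V(\theta)=\|r_\theta\|^2,\quad S(\theta)=\int\nabla\psi_\theta\nabla\psi_\theta^\top d\nu.$$

Normalization gives $\int\psi_\theta\nabla\psi_\theta\,d\nu=0$, and hence $\nabla\mathcal E=2\int r_\theta\nabla\psi_\theta\,d\nu$.

VMC samples from the Born distribution $\psi_\theta^2\,d\nu$. Under this distribution, the centered local energy $e=r_\theta/\psi_\theta$ and the score $O=\nabla\psi_\theta/\psi_\theta$ satisfy

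$$\mathbb Ee=0,\qquad\mathbb EO=0,\qquad\mathbb Ee^2\le V,\qquad\mathbb EOO^\top\preceq S.$$

### 2.2 Update Directions

Draw $B\ge2$ independent Born samples. Let $e_i,O_i$ be the resulting values, with averages $\bar e,\bar O$, and put

$$g=\frac2{B-1}\sum_{i=1}^B(e_i-\bar e)(O_i-\bar O),\qquad\widehat S=\frac1{B-1}\sum_{i=1}^B(O_i-\bar O)(O_i-\bar O)^\top.$$

Only differences appear, so neither $\mathcal E(\theta)$ nor the normalizing constant is needed.

**Definition 1 (Update Directions).** VMC iterates $\theta_{t+1}=\theta_t-\eta d_t$, with a fixed stepsize $\eta>0$ and fresh samples at each step. Given a damping $\lambda>0$, we consider three directions.

- *Plain gradient:* $d=g$.
- *Same-batch SR:* $d=(I+\widehat S/\lambda)^{-1}g$.
- *Split-batch SR:* the same formula, with $\widehat S$ computed from an independent second batch.

The usual SR direction $(\widehat S+\lambda I)^{-1}g$ differs only by a factor absorbed into $\eta$. Damped MinSR computes the same-batch direction through a $B\times B$ linear system (Chen and Heyl, 2024; Rende et al., 2024). Throughout, $a=1$ for the plain gradient and $a=\lambda/(1+\lambda)$ for either form of SR.

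### 2.3 Energy Wells

Finding ground states is computationally hard, so some assumption on the landscape is needed. A *well* is a connected component $\Theta$ of an open sublevel set $\{\mathcal E<c\}$. We write

$$\mathcal E_{\min}=\inf_\Theta\mathcal E,\qquad F=\mathcal E-\mathcal E_{\min},\qquad\Delta=c-\mathcal E_{\min}.$$

**Assumption 1 (Regular Well).** There are $L,\mu,\Lambda>0$ and $V_*\ge0$ such that, on $\Theta$,

1. $\nabla^2\mathcal E\preceq LI$ and $S\preceq I$;
2. $|\nabla\mathcal E|^2\ge2\mu F$;
3. $V\le\Lambda F+V_*$.

Any uniform bound on $S$ can be turned into $S\preceq I$ by rescaling $\theta$, which only rescales $\eta$ and $\lambda$. Item 2 is the Polyak–Łojasiewicz inequality (Karimi et al., 2016), and it permits non-isolated minimizers. The constant $V_*$ measures misspecification of the ansatz.

### 2.4 Zero-Variance Principle

If $V(\theta)=0$, then $g=0$ almost surely. This does not bound the variance of $g$ at nearby parameters.

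**Example 1 (Two Fermions in a Trap).** On antisymmetric functions of $(x_1,y_1),(x_2,y_2)\in\mathbb R^2$, take

$$H=\tfrac12\sum_{j=1}^2\left(-\partial_{x_j}^2-\partial_{y_j}^2+x_j^2+4y_j^2\right),\qquad\psi_\theta\propto\big(x_1-x_2+\theta(y_1-y_2)\big)G,$$

where $G=\exp\big(-\sum_j(x_j^2/2+y_j^2)\big)$. The ground state is $(x_1-x_2)G$, and $(y_1-y_2)G$ is an eigenfunction with energy $\mathcal E_0+1$. Hence $\mathcal E(\theta)-\mathcal E_0=\theta^2/(2+\theta^2)$.

Let $Z=(y_1-y_2)/(x_1-x_2+\theta(y_1-y_2))$. Up to additive constants, $e=\theta Z$ and $O=Z$, so $g$ is $2\theta$ times the sample variance of $Z$. The Born density vanishes only quadratically at the node, so $\mathbb EZ^4=\infty$. Therefore $\mathbb Eg^2=\infty$ for every $\theta\ne0$ and every $B$.

## 3 MAIN RESULTS

All proofs are in Appendix C.

### 3.1 Wells and Nodes

We first check that Assumption 1 holds around any nondegenerate minimizer.

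**Proposition 1.** *Let $\theta_*$ be a critical point with $\nabla^2\mathcal E(\theta_*)\succ0$. Let $\Theta\ni\theta_*$ be a well whose closure is compact and contains no other critical point. Then, after rescaling $\theta$, Assumption 1 holds with $V_*=2V(\theta_*)$. All sufficiently shallow wells around $\theta_*$ are of this kind.*

*If $\psi_{\theta_*}$ is a simple ground state with a spectral gap and $S(\theta_*)\succ0$, then $\nabla^2\mathcal E(\theta_*)\succ0$ and $V_*=0$.*

The nodes enter our bounds through a single function.

**Definition 2 (Score Tail).** For $M>0$, define $\omega(M)\ge 0$ by

$$\omega(M)^2=\sup_{\theta\in\Theta}\int_{\{|\nabla\psi_\theta|>M|\psi_\theta|\}}|\nabla\psi_\theta|^2\,d\nu.$$

This integral includes the contribution of the zero set of $\psi_\theta$, which Born sampling never visits.

**Proposition 2.**

*(a) If $\overline\Theta$ is compact and $\psi_\theta\ne0$ almost everywhere for each $\theta\in\overline\Theta$, then $\omega(M)\to0$ as $M\to\infty$.*

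*(b) Suppose only that $\psi_{\theta_*}\ne0$ almost everywhere. For every $\omega_0>0$, there are $M\ge1$ and a neighborhood of $\theta_*$ in which every well has $\omega(M)\le\omega_0$.*

**Remark 1.** A nonzero function that is real-analytic on a connected open set of full measure is nonzero almost everywhere. This covers analytic neural ansätze. By elliptic regularity, it also covers Coulomb eigenfunctions with a fixed spin assignment. Nodes may move, cross, or vanish to high order.

### 3.2 Theoretical Analysis of the Gradient Estimator

Example 1 rules out a bound on the full second moment. We instead split the direction into two parts and measure both relative to $\sqrt V$.

**Definition 3 (Relative Split).** A direction $d$ has a relative split with constants $(\beta,\sigma,\tau)$ if, at every $\theta\in\Theta$, we can write $d=d'+d''$ with

$$\langle\nabla\mathcal E,\mathbb Ed'\rangle\ge a|\nabla\mathcal E|^2-\beta\sqrt V\,|\nabla\mathcal E|,\qquad\mathbb E|d'|^2\le\sigma^2V,\qquad\mathbb E|d''|\le\tau\sqrt V.$$

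The split is used only in the analysis. The algorithm applies all of $d$.

**Theorem 1.** *Suppose $S\preceq I$ on $\Theta$. For any $B\ge2$ and $M>0$, the plain gradient and split-batch SR have a relative split with*

$$\beta=2\omega(M),\qquad\sigma^2=4+\frac{16M^2}B,\qquad\tau=3\omega(M).$$

### 3.3 Theoretical Analysis of Same-Batch SR

**Theorem 2.** *Suppose $S\preceq I$ on $\Theta$, $\omega(M)\le M$ and $B\ge\max\{2,M^2\}$. Then same-batch SR has a relative split with*

$$\beta=10\,\omega(M)+\frac{72M^2}{\lambda B},\qquad\sigma^2=\lambda,\qquad\tau=0.$$

**Remark 2 (Effect of Sharing the Batch).** The same-batch direction has finite variance even at nodes, because a sample with a large score also enlarges $\widehat S$. The price is the bias term $72M^2/(\lambda B)$.

Both theorems tolerate an inexact sampler.

**Proposition 3.** *Suppose that, given the past, the joint law of the samples in each step has a density in $[1-\zeta,1+\zeta]$ with respect to the ideal law, where $\zeta\le1$. Then a relative split with constants $(\beta,\sigma,\tau)$ remains valid, conditionally on the past, with constants $(\beta+\zeta\sigma,\sqrt2\sigma,2\tau)$.*

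**Remark 3 (Markov Chain Sampling).** Let $\mathcal X$ be finite, and let $\psi_\theta$ have no zeros for $\theta$ in the compact set $\overline\Theta$. A lazy Metropolis chain with an irreducible symmetric proposal then mixes uniformly over $\theta$. A fixed number of its steps from the previous samples achieves any given $\zeta>0$.

### 3.4 Non-Asymptotic Complexity of Variational Monte Carlo

Fix an accuracy $\epsilon\ge0$, with $\epsilon>0$ if $V_*>0$. Set

$$\Lambda_\epsilon=\Lambda+V_*/\epsilon,\qquad\kappa=\Lambda_\epsilon/\mu,$$

where $0/0=0$. Let $\theta_0\in\Theta$ and $F_0=F(\theta_0)$. Let $T_\epsilon$ be the first time at which $\theta_t\in\Theta$ and $F(\theta_t)\le\epsilon$.

**Theorem 3 (Convergence under a Relative Split).** *Suppose that Assumption 1 holds and that $d$ has a relative split with*

$$\beta\le\frac a{\sqrt{2\kappa}},\qquad\rho:=\frac{\tau\sqrt{L\Lambda_\epsilon}+\eta L\Lambda_\epsilon\sigma^2}{a\mu}\le\frac14.$$

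*For any $\delta\in(0,1)$, with probability at least $1-\delta-p_{\rm exit}$,*

$$\theta_t\in\Theta\quad\text{and}\quad F(\theta_t)\le\frac{F_0}{\delta^2}\,e^{-\eta a\mu t/2}\qquad\text{for all }t\le T_\epsilon,$$

*where*

$$p_{\rm exit}=\min\left\{\sqrt{F_0/\Delta},\ \frac{5\sqrt\rho}{1-\sqrt{F_0/\Delta}}\right\}.$$

*If $V_*=\epsilon=0$, the conclusion holds for all $t\ge0$.*

The proof tracks $\sqrt F$. This function is Lipschitz, so the heavy-tailed part $d''$ costs only its first moment. Inserting the constants of Theorems 1 and 2 gives explicit complexities.

**Corollary 1 (Complexity of VMC).** *Suppose that Assumption 1 holds and $0<\epsilon<F_0\le\delta^2\Delta$. Put $\ell=\log(F_0/(\delta^2\epsilon))$. Each bound below holds with probability at least $1-2\delta$.*

*(a) For the plain gradient or split-batch SR, take any $B\ge2$ and any $M$ with $\omega(M)\le a\mu/(24\sqrt{L\Lambda_\epsilon})$. With $\eta=a\mu/\big(32L\Lambda_\epsilon(1+4M^2/B)\big)$,*

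$$T_\epsilon\le\left\lceil\frac{64L\Lambda_\epsilon}{a^2\mu^2}\Big(1+\frac{4M^2}B\Big)\ell\right\rceil.$$

*(b) For same-batch SR, take any $M$ with $\omega(M)\le\min\{M,a/(30\sqrt\kappa)\}$ and any*

$$B\ge\max\left\{2,\ M^2,\ \frac{204M^2\sqrt\kappa}{a\lambda}\right\}.$$

*With $\eta=a\mu/(4\lambda L\Lambda_\epsilon)$, we have $T_\epsilon\le\lceil8\lambda L\Lambda_\epsilon\,\ell/(a^2\mu^2)\rceil$.*

When $V_*=0$, none of $M$, $B$ and $\eta$ depends on $\epsilon$. The sample complexity is then $\mathcal O(\log(1/\epsilon))$. A smaller stepsize extends this to the whole well.

**Corollary 2 (Linear Convergence of VMC).** *Let $\psi_{\theta_*}$ be a simple ground state with a spectral gap, and let $S(\theta_*)\succ0$. Let $\Theta$ be a well as in Proposition 1, with $\psi_\theta\ne0$ almost everywhere for each $\theta\in\overline\Theta$. Fix $\lambda>0$. There are $c>0$ and $B_0$ with the following property.*

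*Run the plain gradient or split-batch SR with any $B\ge2$, or same-batch SR with any $B\ge B_0$. For every $\theta_0\in\Theta$, every $\delta\in(0,1/2)$ and all sufficiently small $\eta$, with probability at least $1-2\delta$,*

$$\mathcal E(\theta_t)-\mathcal E_0\le\delta^{-2}\big(\mathcal E(\theta_0)-\mathcal E_0\big)e^{-c\eta t}\qquad\text{for all }t\ge0.$$

*If only the ground state is known to be nonzero almost everywhere, the same holds for all $\theta_0$ in a neighborhood of $\theta_*$ depending on $\delta$.*

**Remark 4.** In Example 1, every $\theta_0\in\mathbb R$ lies in such a well. Two-sample VMC therefore converges linearly from every starting point, although its variance is infinite at every non-optimal parameter.

**Remark 5 (Misspecified Ansatz).** Suppose $H$ is bounded with spectral width $w$, as for spin systems. Then $V\le\|(H-\mathcal E_0)\psi_\theta\|^2\le w(\mathcal E-\mathcal E_0)$, so we may take $\Lambda=w$ and $V_*=w(\mathcal E_{\min}-\mathcal E_0)$. The choice $\epsilon=\mathcal E_{\min}-\mathcal E_0$ gives $\Lambda_\epsilon=2w$. Under Corollary 1, the linear phase thus lasts until the energy error is within a factor of two of the best in the well.

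### 3.5 Is zero variance enough?

Corollary 2 has two conditions beyond exact representability and the landscape: null nodal sets, and a large batch for same-batch SR. Neither can be removed.

**Theorem 4 (Critical Batch Size).** *Let $\lambda>0$, $a=\lambda/(1+\lambda)$, $M\ge12/a$ and $\kappa\ge18$. There are a Hamiltonian on four states and a one-parameter ansatz with the following properties.*

1. *The ground state is $\psi_0$. It is simple and has no zeros.*
2. *All sufficiently shallow wells around $0$ satisfy Assumption 1 with $V_*=0$, $\Lambda/\mu=\kappa$ and $\omega(M)=0$.*
3. *Let $M^2\le B\le a^2M^2\sqrt\kappa/(1100\lambda)$. There is such a well $\Theta$ for which, for every sufficiently small $\eta$, same-batch SR started in $\Theta\setminus\{0\}$ leaves $\Theta$ almost surely. Moreover, for all but countably many $\theta_0\in\mathbb R$, we have $\limsup_t\mathcal E(\theta_t)>\mathcal E_0$ almost surely.*

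**Remark 6 (Tightness).** Fix $\lambda$ and let $M$ and $\kappa$ be large. By Corollary 1(b) and Theorem 4, the batch size that guarantees convergence at all small stepsizes is of order $M^2\sqrt\kappa$. On the same system, split-batch SR converges linearly near the ground state with $B=2$.

**Remark 7 (Mechanism).** A shared batch gives less weight to configurations with large scores. Near the ground state, the mean update is then a reweighted projection of $(H-\mathcal E_0)\psi_\theta$, which need not point downhill. Reweighting destabilizes off-policy temporal-difference learning in a similar way (Tsitsiklis and Van Roy, 1997).

Zeros of positive measure are a known source of sampling difficulties (Sinibaldi et al., 2023; Wan et al., 2026). A single qubit shows their effect on the rate.

**Proposition 4.** *Let $H=\operatorname{diag}(0,1)$, $\psi_\theta=(\cos\theta,\sin\theta)$ and $\Theta=(-\pi/4,\pi/4)$. Assumption 1 holds with $V_*=0$, but $\omega\equiv1$. The plain gradient can converge to $0$ only by landing on it exactly. Same-batch SR with $\eta\lambda\le1/4$ and $\theta_0\in(0,\pi/4)$ satisfies, for each $T$ and with probability at least $1/2$,*

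$$\mathcal E(\theta_T)-\mathcal E_0\ge\frac1{4(\theta_0^{-2}+3BT)}.$$

## 4 DISCUSSIONS

**Limitations.** We treat real wave functions and assume a start inside a regular well. The constants $\mu^{-1}$ and $M$ may grow quickly with the size of the system, so we do not claim polynomial time. Our rates do not capture the gain in conditioning that motivates SR. We have verified the sampling condition of Proposition 3 only on finite spaces. Theorem 4 concerns small stepsizes.

**Conclusions.** In a regular well, the zero-variance principle yields a sample complexity logarithmic in $1/\epsilon$. It suffices that the score tail vanishes, which is automatic on compact wells when nodal sets are null. Finite variance is unnecessary. The bias of same-batch SR is a separate issue, and reducing the stepsize does not remove it. A sufficiently large batch or an independent batch for the metric restores linear convergence.

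## A OVERVIEW OF THEOREMS

| Description | Result | Proof |
|---|---|---|
| Regularity of wells; vanishing score tail | Propositions 1, 2 | C.1 |
| Plain gradient and split-batch SR | Theorem 1 | C.2 |
| Same-batch SR; inexact sampling | Theorem 2, Proposition 3 | C.3 |
| Linear convergence and complexity | Theorem 3, Corollaries 1, 2 | C.4 |
| Instability below the critical batch size | Theorem 4 | C.5 |
| Zeros of positive measure | Proposition 4 | C.6 |

## B RELATED WORKS

**Convergence of VMC.** Li et al. (2023) and Abrahamsen et al. (2024) prove sublinear rates under tail or moment assumptions. Grohs and Nobile (2026) show that such assumptions fail for standard fermionic ansätze, determine moment thresholds, and analyze a clipped method. These works do not assume a regular well. We add that assumption and obtain a linear rate for the unclipped method. Wan et al. (2026) treat nodes by changing the sampling distribution, and Wang and Liu (2026) study momentum in SR.

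**Subsampled Natural Gradients.** The closest work to Theorems 2 and 4 is that of Goldshlager et al. (2025). They prove linear rates on linear least-squares problems through a connection with Kaczmarz methods. For more general quadratic losses, they identify the coupling of gradient and preconditioner as an obstacle to convergence and impose further conditions. We treat the VMC energy itself and give matching bounds on the batch size. The leave-one-out identity in Appendix C.3 is a standard tool in the study of inversion bias (Dereziński et al., 2021).

**SGD with Relative Noise.** Schmidt and Le Roux (2013) and Vaswani et al. (2019) derive linear convergence from relative variance bounds. Ajalloeian and Stich (2020) allow a relative bias. Item 3 of Assumption 1, a term that vanishes at the optimum plus a misspecification constant, has the form of the bounds used for variational inference by Domke et al. (2023) and Kim et al. (2024). All these analyses need finite gradient variance. Wang et al. (2021) use moments of order below two to obtain sublinear rates under infinite variance.

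## C PROOFS

### C.1 Wells and Nodes

**Proof of Proposition 1.** On the boundary of $\Theta$, the energy equals the level defining the well. Its minimum over $\overline\Theta$ is therefore attained only at a critical point, namely $\theta_*$.

Taylor's theorem near $\theta_*$ and compactness elsewhere show that $F(\theta)$ and $|\nabla\mathcal E(\theta)|^2$ both lie between positive multiples of $|\theta-\theta_*|^2$ on $\overline\Theta$. This gives item 2. Item 1 follows from compactness and rescaling. The map $\theta\mapsto r_\theta$ is $C^1$ into $L^2$, hence Lipschitz on a ball containing $\Theta$. Thus $V(\theta)\le2V(\theta_*)+C|\theta-\theta_*|^2$, which gives item 3.

For shallow wells, take any sufficiently small closed ball around $\theta_*$. It contains no other critical point, and the minimum energy on its boundary exceeds $\mathcal E(\theta_*)$. Every well around $\theta_*$ at a level below that minimum lies inside the ball.

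Finally, let $\psi_*=\psi_{\theta_*}$ be a simple ground state with gap $\Gamma$. Then $V(\theta_*)=0$ and

$$\mathcal E(\theta)-\mathcal E_0=\langle\psi_\theta-\psi_*,(H-\mathcal E_0)(\psi_\theta-\psi_*)\rangle.$$

For $v\in\mathbb R^p$, the function $\phi=v^\top\nabla\psi_{\theta_*}$ is orthogonal to $\psi_*$. Hence

$$v^\top\nabla^2\mathcal E(\theta_*)v=2\langle\phi,(H-\mathcal E_0)\phi\rangle\ge2\Gamma\,v^\top S(\theta_*)v.\qquad\square$$

**Proof of Proposition 2.** Let $u_M(\theta)=\|(|\nabla\psi_\theta|-M|\psi_\theta|)_+\|$. This function is continuous in $\theta$ and nonincreasing in $M$. If $\psi_\theta\ne0$ almost everywhere, dominated convergence gives $u_M(\theta)\to0$.

On $\{|\nabla\psi_\theta|>2M|\psi_\theta|\}$ we have $|\nabla\psi_\theta|\le2(|\nabla\psi_\theta|-M|\psi_\theta|)$. Therefore $\omega(2M)\le2\sup_\Theta u_M$. Part (a) follows from Dini's theorem. For (b), choose $M\ge1$ with $u_M(\theta_*)<\omega_0/2$ and use continuity. $\square$

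### C.2 Plain Gradient and Split-Batch SR

**Lemma 1.** *If $Q\succeq0$ is random and $\mathbb EQ\preceq I$, then $P=(I+Q/\lambda)^{-1}$ satisfies $0\preceq P\preceq I$ and $\mathbb EP\succeq\frac\lambda{1+\lambda}I$.*

*Proof.* The first claim is immediate. For a unit vector $v$, Cauchy–Schwarz gives $v^\top Pv\ge(1+v^\top Qv/\lambda)^{-1}$. Now apply Jensen's inequality. $\square$

**Proof of Theorem 1.** Write $\omega=\omega(M)$, $O'=O\mathbf 1\{|O|\le M\}$ and $O''=O-O'$. Then $\mathbb E|O''|^2\le\omega^2$. The estimator is linear in the scores, so $g=g'+g''$ with

$$g'=\binom B2^{-1}\sum_{i<j}(e_i-e_j)(O_i'-O_j'),\qquad g''=\frac2B\sum_i(e_i-\bar e_{-i})O_i''.$$

Here $\bar e_{-i}$ is the average with sample $i$ removed.

*Mean of $g'$.* Since $\mathbb Ee=0$,

$$\mathbb Eg'=2\,\mathbb E[eO']=2\int_{\{|\nabla\psi_\theta|\le M|\psi_\theta|\}}r_\theta\nabla\psi_\theta\,d\nu.$$

Cauchy–Schwarz on the complementary set gives $|\mathbb Eg'-\nabla\mathcal E|\le2\omega\sqrt V$. Testing against unit vectors and using $S\preceq I$ gives $|\mathbb Eg'|\le2\sqrt V$.

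*Second moment of $g'$.* The variance of a U-statistic of order two is at most $2/B$ times the variance of its kernel (Hoeffding, 1948). We apply this to each coordinate. The kernel has second moment at most $4M^2\,\mathbb E(e_1-e_2)^2\le8M^2V$. Thus $\mathbb E|g'|^2\le(4+16M^2/B)V$.

*First moment of $g''$.* We have $\mathbb E(e_1-\bar e_{-1})^2\le2V$. Cauchy–Schwarz gives $\mathbb E|g''|\le2\sqrt{2V}\,\omega\le3\omega\sqrt V$.

Now set $d'=Pg'$ and $d''=Pg''$, where $P$ is the identity or the split-batch preconditioner. The matrix $P$ is independent of $(g',g'')$. By Lemma 1, $0\preceq P\preceq I$ and $\mathbb EP\succeq aI$. Both moment bounds therefore persist, and

$$\langle\nabla\mathcal E,\mathbb Ed'\rangle=\langle\nabla\mathcal E,\mathbb EP\,\mathbb Eg'\rangle\ge a|\nabla\mathcal E|^2-2\omega\sqrt V|\nabla\mathcal E|.\qquad\square$$

### C.3 Same-Batch SR and Inexact Sampling

**Proof of Theorem 2.** Take $d'=d$ and $d''=0$, and write $\omega=\omega(M)$.

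*Second moment.* Let $Y$ have rows $(O_i-\bar O)^\top/\sqrt{B-1}$, and let $y_i=(e_i-\bar e)/\sqrt{B-1}$. Then $d=2\lambda(Y^\top Y+\lambda I)^{-1}Y^\top y$. Every singular value $s$ of $Y$ satisfies $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$. Hence $|d|^2\le\lambda|y|^2$, and so $\mathbb E|d|^2\le\lambda V$.

*A formula for the mean.* Define

$$m=\frac1{B-1}\sum_{i\ge2}O_i,\qquad Q=\frac1{B-1}\sum_{i\ge2}(O_i-m)(O_i-m)^\top,\qquad R=(I+Q/\lambda)^{-1}.$$

These are independent of the first sample. Since $\mathbb EQ\preceq I$, Lemma 1 applies to $R$. Put $u=O_1-m$ and $z=u^\top Ru/(\lambda B)$. Then

$$O_1-\bar O=\frac{B-1}Bu,\qquad\widehat S=Q+\frac{uu^\top}B.$$

The Sherman–Morrison formula gives $(I+\widehat S/\lambda)^{-1}u=Ru/(1+z)$. Since $g=\frac2{B-1}\sum_ie_i(O_i-\bar O)$, exchangeability yields

$$\mathbb Ed=2\,\mathbb E\frac{Ru\,e_1}{1+z}=2\,\mathbb E[Ru\,e_1]-2\,\mathbb E\Big[Ru\,e_1\frac z{1+z}\Big].\tag{1}$$

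*Main term.* Independence and $\mathbb Ee_1=0$ give $2\,\mathbb E[Ru\,e_1]=\mathbb ER\cdot2\,\mathbb E[eO]$. The vector $2\,\mathbb E[eO]$ differs from $\nabla\mathcal E$ by $2\int_{\{\psi_\theta=0\}}r_\theta\nabla\psi_\theta\,d\nu$, whose norm is at most $2\omega\sqrt V$. Therefore

$$\langle\nabla\mathcal E,2\,\mathbb E[Ru\,e_1]\rangle\ge a|\nabla\mathcal E|^2-2\omega\sqrt V|\nabla\mathcal E|.\tag{2}$$

*Bias term.* Fix a unit vector $v$. We have $\mathbb E|O|^2\le M^2+\omega^2\le2M^2$, so $\mathbb E|m|^2\le2M^2/(B-1)\le4$. Since $O_1$ is centered and independent of $(R,m)$,

$$\mathbb E(v^\top Ru)^2=\mathbb E(v^\top RO_1)^2+\mathbb E(v^\top Rm)^2\le5.$$

On $\{|u|\le4M\}$ we have $z\le16M^2/(\lambda B)$. For the complement, we use

$$|u|\mathbf 1\{|u|>4M\}\le2(|u|-2M)_+\le2(|O_1|-M)_++2(|m|-M)_+.$$

The function $(|\cdot|-M)_+^2$ is convex, so $\mathbb E(|m|-M)_+^2\le\mathbb E(|O|-M)_+^2\le\omega^2$. The left side of the last display thus has root mean square at most $4\omega$. Cauchy–Schwarz now gives

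$$\Big|2\,\mathbb E\Big[v^\top Ru\,e_1\frac z{1+z}\Big]\Big|\le2\sqrt V\Big(\frac{16\sqrt5M^2}{\lambda B}+4\omega\Big)\le\Big(\frac{72M^2}{\lambda B}+8\omega\Big)\sqrt V.$$

Taking $v$ parallel to $\nabla\mathcal E$ and combining this with (1) and (2) proves the theorem. $\square$

**Proof of Proposition 3.** Changing the law moves $\mathbb Ed'$ by at most $\zeta\,\mathbb E|d'|\le\zeta\sigma\sqrt V$. It multiplies the expectation of any nonnegative variable by at most $2$. $\square$

### C.4 Linear Convergence

Let $\bar F=F$ on $\Theta$ and $\bar F=\Delta$ elsewhere. The next lemma handles steps of any length.

**Lemma 2.** *Under Assumption 1, for all $\theta\in\Theta$ and $v\in\mathbb R^p$,*

$$\bar F(\theta+v)\le F(\theta)+\langle\nabla F(\theta),v\rangle+\tfrac L2|v|^2.\tag{3}$$

*Moreover, $|\nabla F|^2\le2LF$ on $\Theta$, and $\sqrt{\bar F}$ is $\sqrt{L/2}$-Lipschitz on $\mathbb R^p$.*

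*Proof.* Let $q(s)$ be the right side of (3) with $sv$ in place of $v$. If the segment from $\theta$ to $\theta+v$ lies in $\Theta$, then (3) is Taylor's theorem. Otherwise, let $s_0\in(0,1]$ be the first time the segment meets the boundary, where $F=\Delta$. Then $q(s_0)\ge\Delta>q(0)$. Convexity of $q$ gives $q(1)\ge\Delta\ge\bar F(\theta+v)$.

Taking $v=-\nabla F(\theta)/L$ and using $\bar F\ge0$ gives $|\nabla F|^2\le2LF$. Substituting this into (3),

$$\bar F(\theta+v)\le\Big(\sqrt{\bar F(\theta)}+\sqrt{L/2}\,|v|\Big)^2.$$

This also holds for $\theta\notin\Theta$, where $\bar F$ is maximal. $\square$

**Proof of Theorem 3.** Let $W_t=\sqrt{\bar F(\theta_t)}$ and $\gamma=\eta a\mu$. Let $N$ be the first time at which $\theta_t\notin\Theta$ or $F(\theta_t)\le\epsilon$. Write $\mathbb E_t$ for expectation given the past.

*One step.* Let $t<N$. Then $W_t>0$ and

$$V\le\Lambda_\epsilon W_t^2\le\frac\kappa2|\nabla F|^2.$$

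The hypothesis on $\beta$ therefore gives

$$\langle\nabla F,\mathbb E_td_t'\rangle\ge\frac a2|\nabla F|^2\ge a\mu W_t^2.\tag{4}$$

Apply the Lipschitz bound to $\eta d_t''$ and apply (3) to $\eta d_t'$. Using $\sqrt{W_t^2+x}\le W_t+x/(2W_t)$, we obtain

$$W_{t+1}\le W_t-\frac{\eta\langle\nabla F,d_t'\rangle}{2W_t}+A_t,\qquad A_t=\frac{L\eta^2|d_t'|^2}{4W_t}+\eta\sqrt{L/2}\,|d_t''|.$$

Put $\xi_t=-\eta\langle\nabla F,d_t'-\mathbb E_td_t'\rangle/(2W_t)$. By (4),

$$W_{t+1}\le(1-\gamma/2)W_t+\xi_t+A_t.\tag{5}$$

The relative split and $|\nabla F|^2\le2LW_t^2$ give

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2\le\tfrac12\gamma\rho W_t^2,\qquad\mathbb E_tA_t\le\gamma\rho W_t.\tag{6}$$

Since $\rho\le1/4$, it follows that

$$\mathbb E_tW_{t+1}\le(1-\gamma/4)W_t.\tag{7}$$

*Rate.* By (7), $e^{\gamma(t\wedge N)/4}W_{t\wedge N}$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $W_0/\delta$, except with probability $\delta$. Squaring gives the claimed bound for $\bar F(\theta_t)$ at all $t\le N$.

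*Exit probability.* It remains to bound the probability that $N<\infty$ and $\theta_N\notin\Theta$. On this event $W_N=\sqrt\Delta$, and off it $N=T_\epsilon$. Ville's inequality for $W_{t\wedge N}$ gives the first bound, $W_0/\sqrt\Delta$.

For the second bound, sum (7) to get $\gamma\,\mathbb E\sum_{t<N}W_t\le4W_0$. Since $W_t\le\sqrt\Delta$, (6) implies

$$\mathbb E\sum_{t<N}A_t\le4\rho\sqrt\Delta,\qquad\mathbb E\sum_{t<N}\xi_t^2\le2\rho\Delta.$$

Let $U=\sup_n\big|\sum_{t<n\wedge N}\xi_t\big|+\sum_{t<N}A_t$. Doob's $L^2$ inequality gives

$$\mathbb EU\le2\sqrt{2\rho\Delta}+4\rho\sqrt\Delta\le5\sqrt{\rho\Delta}.$$

By (5), an exit forces $U\ge\sqrt\Delta-W_0$. Markov's inequality gives the second bound.

Finally, let $V_*=\epsilon=0$. At a point of $\Theta$ with $F=0$ we have $V=0$, so $d=0$ almost surely and the iterate stays there. $\square$

**Proof of Corollary 1.** Lemma 2 and item 2 of Assumption 1, applied at $\theta_0$, give $\mu\le L$.

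In case (a), Theorem 1 shows that each of the two terms of $\rho$ is at most $1/8$. It also gives $\beta\le a\mu/(12\sqrt{L\Lambda_\epsilon})\le a/\sqrt{2\kappa}$.

In case (b), Theorem 2 gives $\rho=1/4$ and

$$\beta\le\Big(\frac13+\frac{72}{204}\Big)\frac a{\sqrt\kappa}\le\frac a{\sqrt{2\kappa}}.$$

In both cases $p_{\rm exit}\le\delta$, and Theorem 3 gives $T_\epsilon\le\lceil2\ell/(\eta a\mu)\rceil$. $\square$

**Proof of Corollary 2.** By Proposition 1, Assumption 1 holds after rescaling, with $V_*=0$. By Proposition 2(a), $\omega(M)\to0$. Take $\epsilon=0$ and

$$\rho_0=\frac{\delta^2}{25}\Big(1-\sqrt{F_0/\Delta}\Big)^2.$$

For the directions in Theorem 1, choose $M$ so large that $\beta\le a/\sqrt{2\kappa}$ and the $\tau$-term of $\rho$ is at most $\rho_0/2$. For same-batch SR we have $\tau=0$. There, choose $M$ and $B_0$ as in Corollary 1(b), which does not involve $\theta_0$ or $\delta$. In either case, $\rho\le\rho_0$ for all small $\eta$. Hence $p_{\rm exit}\le\delta$, and Theorem 3 applies.

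For the last statement, note that the constants $L,\mu,\Lambda$ of a well remain valid on all shallower wells around $\theta_*$. These wells shrink to $\theta_*$. By Proposition 2(b), one of them meets the requirements of Corollary 1 on $\omega(M)$ for some $M$. Apply Theorem 3 in that well, to any $\theta_0$ with $F_0\le\delta^2\Delta$. $\square$

### C.5 Critical Batch Size

**Proof of Theorem 4.**

*Construction.* Put $K=M/2$ and $s=\sqrt{\kappa/2}$, so that $aK\ge6$ and $s\ge3$. Let $\mathcal X=\{\pm\frac12,\pm K\}$. Let $\nu$ be the symmetric probability measure with $\nu(\{\pm K\})=1/(4K^2)$. Define

$$f(x)=x,\qquad f_1=f\,\mathbf 1\{|x|=\tfrac12\},\qquad f_2=f\,\mathbf 1\{|x|=K\}.$$

Then $v_1=\|f_1\|^2\in[\frac18,\frac14]$, $v_2=\|f_2\|^2=\frac14$ and $v=\|f\|^2\in[\frac14,\frac12]$. The odd functions have the orthonormal basis

$$\hat f=\frac f{\sqrt v},\qquad h=\alpha\Big(\frac{f_1}{v_1}-\frac{f_2}{v_2}\Big),\qquad\text{where }\alpha=(v_1^{-1}+v_2^{-1})^{-1/2}\ge\tfrac14.$$

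Let $H$ vanish on constants and be the identity on even functions of mean zero. On odd functions, set

$$H\hat f=2\hat f-sh,\qquad Hh=-s\hat f+s^2h.$$

This block is positive definite, so the constant function $1$ is the simple ground state and $\mathcal E_0=0$. Conjugation by $\operatorname{diag}(\sqrt\nu)$ turns $H$ into a real symmetric $4\times4$ matrix, that is, a two-qubit Hamiltonian. The ansatz is $\psi_\theta=e^{\theta f}/\|e^{\theta f}\|$. This proves item 1.

*Constants of the well.* As $\theta\to0$,

$$\mathcal E=2v\theta^2+\mathcal O(\theta^3),\qquad\mathcal E'=4v\theta+\mathcal O(\theta^2),\qquad r_\theta=\theta Hf+\mathcal O(\theta^2).$$

Consequently,

$$S\to v<1,\qquad\frac{|\mathcal E'|^2}{2F}\to4v\ge1,\qquad\frac VF\to\frac{4+s^2}2<s^2.$$

Every sufficiently shallow well thus satisfies Assumption 1 with $\mu=\frac12$, $\Lambda=s^2$ and $V_*=0$. The score is $x$ minus its Born mean, so $|O|\le2K=M$ and $\omega(M)=0$. This proves item 2.

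*Linearizing the direction.* The centered scores $O_i-\bar O=x_i-\bar x$ do not depend on $\theta$, and $e=\theta Hf+\mathcal O(\theta^2)$. Uniformly over the finitely many batches, therefore,

$$d=\theta D+\mathcal O(\theta^2),$$

where $D$ is the same-batch direction computed with $Hf$ in place of $e$. The derivation of (1) applies equally to $D$. For samples from $\nu$, it gives

$$\mathbb ED=2\langle k,Hf\rangle,\qquad k(x)=\mathbb E\frac{Ru}{1+z},\qquad u=x-m,\qquad z=\frac{Ru^2}{\lambda B}.$$

The pairs $(Q,m)$ and $(Q,-m)$ have the same law. Hence $k$ is odd, $\mathbb E[Rm]=0$, and

$$k(x)=x\,\mathbb ER-J(x),\qquad J(x)=\mathbb E\Big[Ru\frac z{1+z}\Big].$$

It follows that

$$\langle k,h\rangle=\alpha\Big(2k(\tfrac12)-\frac{k(K)}K\Big)=\alpha\Big(\frac{J(K)}K-2J(\tfrac12)\Big).\tag{8}$$

*Lower bound on $J(K)$.* At $x=K$ we have $u\ge0$, so the integrand is nonnegative. Since $\mathbb EQ\le\frac12$, Markov's inequality and symmetry give $\mathbb P(Q\le1,\,m\le0)\ge\frac14$. On this event,

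$$R\ge a,\qquad u\ge K,\qquad z\ge z_0:=\frac{aK^2}{\lambda B}.$$

We have $z_0\le1$, because $a\le\lambda$ and $B\ge4K^2$. So $z/(1+z)\ge z_0/2$ on the event, and

$$\frac{J(K)}K\ge\frac{a^2K^2}{8\lambda B}.$$

*Upper bound on $J(\frac12)$.* We have $\mathbb E|m|^3\le K\,\mathbb Em^2\le K/B\le1/(4K)$. Hence $\mathbb E|\frac12-m|^3\le\frac12+4\,\mathbb E|m|^3\le1$. Using $R\le1$ and $aK\ge6$,

$$2|J(\tfrac12)|\le\frac2{\lambda B}\le\frac{a^2K^2}{18\lambda B}.$$

*The mean update points away from $0$.* Insert both bounds into (8). Since $\frac18-\frac1{18}\ge\frac1{16}$,

$$\langle k,h\rangle\ge\frac{a^2K^2}{64\lambda B}=\frac{a^2M^2}{256\lambda B}.$$

The upper bound on $B$ then gives $s\langle k,h\rangle\ge1100/(256\sqrt2)>3$. Also, $\|k\|^2\le\mathbb E(x_1-m)^2\le2v\le1$. Therefore

$$\mathbb ED=2\sqrt v\,\big(2\langle k,\hat f\rangle-s\langle k,h\rangle\big)\le-2\sqrt v\le-1.$$

*Escape.* The Born distribution tends to $\nu$ as $\theta\to0$. We can thus choose a shallow bounded well $\Theta$ and a constant $C\ge1$ such that, for all $\theta\in\Theta\setminus\{0\}$, the ratio $D_\theta=d/\theta$ satisfies $|D_\theta|\le C$ and $\mathbb ED_\theta\le-\frac12$.

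Let $\eta\le1/(8C^2)$. The next iterate is $\theta'=\theta(1-\eta D_\theta)\ne0$. Since $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le\frac12$,

$$\mathbb E\frac1{|\theta'|}\le\frac{1-\eta/2+2\eta^2C^2}{|\theta|}\le\frac{1-\eta/4}{|\theta|}.$$

Iterating this inequality gives

$$\mathbb P(\theta_0,\dots,\theta_t\in\Theta)\le\frac{\sup_\Theta|\theta|}{|\theta_0|}(1-\eta/4)^t\longrightarrow0.$$

*Non-convergence.* Each batch defines a real-analytic update map on $\mathbb R$. This map is nonconstant, because it fixes $0$ and sends no nearby point to $0$. Preimages of countable sets under it are therefore countable. So $0$ can be reached in finitely many steps from only countably many starting points.

From any other starting point, every visit to $\Theta$ ends almost surely, and hence $\theta_t\notin\Theta$ infinitely often. The energy is continuous and positive for $\theta\ne0$. It also has positive limits as $\theta\to\pm\infty$, where $\psi_\theta$ concentrates on $\pm K$. Thus $\inf_{\theta\notin\Theta}\mathcal E(\theta)>0$, which proves item 3. $\square$

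### C.6 Zeros of Positive Measure

**Proof of Proposition 4.** Here $\mathcal E=\sin^2\theta$, $V=\sin^2\theta\cos^2\theta$ and $S=1$. Assumption 1 holds with $L=2$, $\mu=\Lambda=1$ and $V_*=0$. At $\theta=0$, the unit vector $\nabla\psi_0$ is supported on the zero of $\psi_0$. Hence $\omega\equiv1$.

Let $\theta\in\Theta\setminus\{0\}$, and suppose that $n$ of the $B$ samples are in the second state. Put $b=n(B-n)/(B(B-1))$. The two local energies differ by $1$, and the two scores differ by $D=2/\sin2\theta$. Therefore $g=2bD$ and $\widehat S=bD^2$.

Every nonzero plain step from $\Theta$ has length at least $4\eta/B$. A sequence of iterates converging to $0$ must thus be eventually equal to $0$.

For same-batch SR and $\theta\in(0,\pi/4)$,

$$0\le d=\frac{2\lambda bD}{\lambda+bD^2}\le\frac{2\lambda}D\le2\lambda\theta.$$

Hence $\theta_t/2\le\theta_{t+1}\le\theta_t$. The iterate moves only if $n\ge1$, which has probability at most $B\theta_t^2$. It follows that $\mathbb E_t\theta_{t+1}^{-2}\le\theta_t^{-2}+3B$, and so $\mathbb E\theta_T^{-2}\le\theta_0^{-2}+3BT$. Markov's inequality and $\sin^2\theta\ge\theta^2/2$ finish the proof. $\square$
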